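# The size of the intermediate relaxations in the Sherali–Adams hierarchy for mixed-integer zero–one programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The level $d$ relaxation of Sherali and Adams multiplies each constraint of a mixed-integer program in $n$ binary variables by $K=2^d\binom nd$ factors. This count is $2^n$ at the last level, which gives the convex hull, but is nearly $3^n$ at level $\lfloor 2n/3\rfloor$. We show that the excess cannot be removed by any equivalent formulation. For $d<n$, we construct a mixed-integer set of polynomial size whose level $d$ relaxation, projected onto the original variables, requires linear or semidefinite extended formulations of size $K^{1-o(1)}$ as $d\to\infty$. For the same set, level $d+1$ is the convex hull and has only polynomially many facets. In particular, an intermediate relaxation can require size $3^{n-o(n)}$. Assuming the strong exponential time hypothesis, we also show that the bound at level $\lfloor 2n/3\rfloor$ cannot be computed deterministically in time $(3-\varepsilon)^n$, although the mixed-integer program itself can be solved in time $2^n$, both up to polynomial factors.

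*Key words:* Mixed-integer zero–one problems; Reformulation-linearization technique; Extended formulations; Positive semidefinite rank; Lower bounds

## 1. Introduction

Sherali and Adams [19], extending their work on pure zero–one problems [18], associate with a mixed-integer set $X$ in $n$ binary variables a chain of polytopes
$$X_0=X_{P0}\supseteq X_{P1}\supseteq\cdots\supseteq X_{Pn}=\operatorname{conv}(X).$$
Here $X_{Pd}$ is the projection of a linear system containing
$$K=2^d\binom nd$$
products of each original constraint. The relaxations tighten monotonically, but their descriptions do not grow monotonically. For any fixed ratio $d/n\in[0.23,1)$, the number $K$ is exponentially larger than its final value $2^n$, and for $d=\lfloor 2n/3\rfloor$ it is of order $3^n/\sqrt n$.

One might expect a better formulation to remove this excess. The lifted system has only $2^n$ variables per original variable. Moreover, Extension 2 of [19] uses slack variables to reduce the number of products of each structural constraint to at most $2^n$, so that only the products of simple bounds remain so numerous.

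The present paper shows that the excess belongs to the polytope $X_{Pd}$ itself. Put $\Delta=\ln K/\ln n$. For every $1\le d<n$, we construct a set $X$ of size polynomial in $n$ such that every linear or semidefinite extended formulation of $X_{Pd}$ has size at least
$$K^{\,1-c\Delta^{-1/3}},\tag{1}$$
where $c$ is an absolute constant. The exponent tends to one whenever $d\to\infty$, regardless of how $d$ compares with $n$. At the same time, $X_{P(d+1)}=\operatorname{conv}(X)$ is a face of $X_0$. The construction also shows, under the strong exponential time hypothesis, that no deterministic algorithm computes the level $d$ bound in time $K^{1-\varepsilon}$ times a polynomial when $d$ is a fixed fraction of $n$. These results concern the relaxation exactly as defined. They do not extend to arbitrary tighter relaxations, since the convex hull is one.

Our work is related to the lower bounds for extended formulations that begin with Yannakakis [20] and Fiorini et al. [5]. Chan et al. [3] and Kothari et al. [11] convert Sherali–Adams gaps into lower bounds for general linear programs, and Lee et al. [13] do the same for sum-of-squares gaps and semidefinite programs. Exponential or nearly exponential semidefinite bounds have recently been obtained in [10, 16, 17]. Kwan et al. [12] construct polytopes of low dimension whose linear extension complexity is almost their number of vertices. All these bounds measure the slacks of valid inequalities at feasible solutions. For a set $X$ of polynomial size, such an argument cannot give more than $2^nn^{O(1)}$, because the last level of the hierarchy supplies a formulation of that size. To our knowledge, (1) is the first bound to pass this threshold. It must therefore use points of $X_{Pd}$ outside $\operatorname{conv}(X)$.

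Two other papers ask whether a standard construction is wasteful. Conforti et al. [4] show that the number of additional variables in Balas' formulation [2] for the union of two polytopes has optimal order among formulations of polynomial size. Atserias et al. [1] give formulas that have resolution refutations of width $w$ but require Sherali–Adams refutations of size $n^{\Omega(w)}$. Neither result distinguishes $2^d\binom nd$ from $\binom nd$.

Section 2 gives a construction that makes the level $d$ relaxation evaluate a Boolean circuit once for each factor in a large family. Section 3 determines what levels $d$ and $d+1$ yield for this construction. Section 4 proves a bound on positive semidefinite rank, which Section 5 uses to establish (1). Section 6 treats running time, and Section 7 gives two extensions.

## 2. Construction of the mixed-integer sets

Let $N=\{1,\dots,n\}$, and consider
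$$X_0=\{(x,y)\in[0,1]^n\times[0,1]^m:\ \alpha_rx+\gamma_ry\ge\beta_r,\ r=1,\dots,R\},\qquad X=\{(x,y)\in X_0:\ x\text{ binary}\}.$$
A pair $C=(J_1,J_2)$ of disjoint subsets of $N$ has *order* $|J_1|+|J_2|$. Its factor is $F_C=\prod_{j\in J_1}x_j\prod_{j\in J_2}(1-x_j)$. We also regard $C$ as the subcube $\{z\in\{0,1\}^n:F_C(z)=1\}$.

To form $X_d$, multiply every constraint of $X_0$, including the bounds, by every factor of order $d$, and reduce by $x_j^2=x_j$. Then replace the monomials $\prod_{j\in J}x_j$ and $y_i\prod_{j\in J}x_j$ by variables $w_J$ and $v_{Ji}$, where $w_\emptyset=1$, $w_j=x_j$ and $v_{\emptyset i}=y_i$. This gives at most $(R+2m+2n)K$ inequalities. The projection of $X_d$ onto $(x,y)$ is $X_{Pd}$.

Given a solution of $X_d$, an affine function $\varphi(x,y)$ and a pair $C$ of order at most $d$, write $\varphi[C]$ for the linearized value of $\varphi F_C$. For pairs of order less than $d$,
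$$\varphi[J_1,J_2]=\varphi[J_1+j,J_2]+\varphi[J_1,J_2+j]\qquad(j\notin J_1\cup J_2).\tag{2}$$
Hence every constraint $\varphi\ge0$ gives $\varphi[C]\ge0$ at all orders up to $d$. Also, $\varphi[\emptyset,\emptyset]=\varphi(x,y)$.

We use the following device from disjunctive programming [2]. Let $P=\{z\in[0,1]^n:Az\le a\}$ be a nonempty integral polytope. A *copy of $P$ with weight $\omega$* consists of continuous variables $\omega,\omega^1,\dots,\omega^n$ and the constraints
$$A(\omega^1,\dots,\omega^n)^{\mathsf T}\le a\omega,\qquad 0\le\omega^j\le x_j,\qquad 0\le\omega-\omega^j\le1-x_j\quad(j\in N).\tag{3}$$
These imply
$$\omega^j[C]=\omega[C]\quad(j\in J_1),\qquad \omega^j[C]=0\quad(j\in J_2).\tag{4}$$
If $\omega[C]>0$, the vector $(\omega^j[C]/\omega[C])_j$ lies in the face of $P$ determined by $C$, and this face has a binary vertex. Consequently,
$$\omega[C]=0\quad\text{whenever } C\cap P=\emptyset.\tag{5}$$

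Our construction takes the following data.

(a) A partition of $N$ into *blocks* $N_1,\dots,N_b$, and nonnegative integers $n_{1i},n_{2i}$ with $n_{1i}+n_{2i}\le|N_i|$. The sums $n_1=\sum_in_{1i}$ and $n_2=\sum_in_{2i}$ are positive, and $n_1+n_2=d<n$. Let $\mathcal G$ be the family of pairs with $|J_1\cap N_i|=n_{1i}$ and $|J_2\cap N_i|=n_{2i}$ for all $i$.

(b) A family $\mathcal W$ of unions of blocks, called *windows*.

(c) *Check sets* $H_1,\dots,H_h\subseteq N$ with the following property. If $C,C'\in\mathcal G$ and $J_2\mathbin\triangle J_2'$ is a nonempty subset of a window, then this subset has odd intersection with some $H_i$. A vector $\sigma\in\{0,1\}^h$ selects the family
$$\mathcal F=\{C\in\mathcal G:\ |J_2\cap H_i|\equiv\sigma_i\pmod 2\text{ for all }i\}.$$

(d) A circuit of NAND gates whose $2n$ inputs are the incidence vectors of $J_1$ and $J_2$. For each gate $g$, there must be a window $W$ such that the value $g(C)$ depends only on $(J_1\cap W,J_2)$. We designate output gates $g_a$, indexed by a nonempty set $I$ with $0\notin I$, and a positive integer $\tau$.

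From these data we build $X$ in three steps. All new variables are continuous and lie in $[0,1]$.

*Step 1 (Exclusion step).* Consider the subsets of $[0,1]^n$ defined by each of the single inequalities
$$\sum_{j\in N}z_j\le n_1-1,\qquad \sum_{j\in N}(1-z_j)\le n_2-1,\tag{6a}$$
$$\sum_{j\in N_i}z_j\le n_{1i}-1,\qquad \sum_{j\in N_i}(1-z_j)\le n_{2i}-1\qquad(i=1,\dots,b),\tag{6b}$$
and by each of the pairs of equations
$$\sum_{j\in H_i}(1-z_j)=\mu,\quad \sum_{j\notin H_i}(1-z_j)=n_2-\mu,\tag{6c}$$
where $1\le i\le h$, $\mu\in\{0,\dots,n_2\}$ and $\mu\not\equiv\sigma_i\pmod2$. List the nonempty ones as $P_1,\dots,P_L$, with $P_1,P_2$ given by (6a). They are integral, being defined by cardinality constraints on disjoint sets. Introduce a copy of each $P_l$ with weight $\omega_l$, impose
$$\sum_l\omega_l^j\le x_j,\qquad\sum_l(\omega_l-\omega_l^j)\le1-x_j\qquad(j\in N),\tag{7}$$
and abbreviate $Q=\sum_l\omega_l$.

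*Step 2 (Equalization step).* For each $a\in I\cup\{0\}$, introduce a copy of $\{z\in[0,1]^n:\sum z_j=n_1\}$ with weight $u_a$, and a copy of $\{z\in[0,1]^n:\sum(1-z_j)=n_2\}$ with weight $\bar u_a$. Impose $u_a\le u_0$ and
$$|u_a-\bar u_a|\le\omega_1+\omega_2.\tag{8}$$

*Step 3 (Evaluation step).* If $g$ is the input indicating $j\in J_1$, let $y_g$ stand for $u_0^j$. If it indicates $j\in J_2$, let $y_g$ stand for $\bar u_0-\bar u_0^j$. For each gate $g$ with predecessors $g',g''$, introduce a variable $y_g$ with
$$\max\{u_0-y_{g'},\,u_0-y_{g''}\}-Q\ \le\ y_g\ \le\ \min\{u_0,\,2u_0-y_{g'}-y_{g''}\}+Q.\tag{9a}$$
These are the usual four linear inequalities for a gate, scaled by $u_0$ and relaxed by $Q$. Finally, introduce variables $\pi_a$, $a\in I$, with
$$\pi_a\le u_a+Q,\qquad\pi_a\le y_{g_a}+Q,\tag{9b}$$
$$\sum_{a\in I}\pi_a\ge\tau u_0-Q.\tag{9c}$$

The purpose of Step 1 is that, for pairs of order $d$,
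$$C\in\mathcal F\iff C\text{ is disjoint from }P_1,\dots,P_L.\tag{10}$$
Indeed, $C$ avoids the sets (6a) exactly when $|J_1|\ge n_1$ and $|J_2|\ge n_2$, and then equality holds in both. Likewise, it avoids the sets (6b) exactly when $C\in\mathcal G$. In that case $C$ contains just one point with $n_2$ zeros, whose zero set is $J_2$, so avoiding (6c) means that $C\in\mathcal F$.

**Example 2.1.** Let $n=3$, $b=1$ and $n_1=n_2=1$. Then $P_1=\{000\}$ and $P_2=\{111\}$. The family $\mathcal G$ consists of the six edges of the cube that avoid these points. They form a hexagon whose vertices alternate between weights one and two. Think of $u_a$ as a mass on the former vertices and of $\bar u_a$ as a mass on the latter. At level 2, constraint (8) equates the masses at the ends of each edge, so every edge carries the same value $u_a/3$. At level 3, it applies to each vertex separately and forces all the masses to vanish.

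## 3. The relaxations at levels $d$ and $d+1$

We show that level $d$ describes, near the origin, the cone
$$U=\Big\{u\in\mathbb R^{I\cup\{0\}}:\ 0\le u_a\le u_0\ (a\in I),\quad\sum_{a\in I}g_a(C)u_a\ge\tau u_0\ (C\in\mathcal F)\Big\}.$$
The main obstacle is that $\mathcal F$ may have nearly $3^n$ members, while each gate has at most $2^n$ lifted variables in which to store its values. The first lemma shows that these suffice.

**Lemma 3.1.** *For each gate $g$, there is a set $Z_g\subseteq\{0,1\}^n$ such that $|Z_g\cap C|=g(C)$ for all $C\in\mathcal F$.*

**Proof.** Let $W$ be a window for $g$. For $C\in\mathcal F$, let $z(C)$ be the point of $C$ whose free coordinates equal 0 inside $W$ and 1 outside $W$. Its ones inside $W$ form $J_1\cap W$, and its zeros outside $W$ form $J_2\setminus W$.

Suppose that $z(C)\in C'$, where $C'\in\mathcal F$. Then $J_1'\cap W\subseteq J_1\cap W$ and $J_2'\setminus W\subseteq J_2\setminus W$. Both inclusions are equalities, since the cardinalities are fixed on each block. Hence $z(C')=z(C)$ and $J_2\mathbin\triangle J_2'\subseteq W$. This difference has even intersection with every check set, so it is empty. Therefore $g(C')=g(C)$.

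Thus each member of $\mathcal F$ contains exactly one of the points $z(C)$, and that point determines the value of $g$. Take $Z_g=\{z(C):C\in\mathcal F,\ g(C)=1\}$. □

The next lemma extends Example 2.1.

**Lemma 3.2.** *Let $a\in I\cup\{0\}$. In any solution of $X_d$,*
$$u_a[C]=\bar u_a[C]=u_a\Big/\binom n{n_1}=\bar u_a\Big/\binom n{n_2}$$
*for every pair with $|J_1|=n_1$ and $|J_2|=n_2$. In any solution of $X_{d+1}$, we have $u_a=\bar u_a=0$.*

**Proof.** We omit the subscript $a$. By (5), $u[J_1,J_2]=0$ if $|J_1|>n_1$. Hence, if $|J_1|=n_1$ and $j\in J_2$, identity (2) gives
$$u[J_1,J_2-j]=u[J_1+j,J_2-j]+u[J_1,J_2]=u[J_1,J_2].$$
It follows that $u[J_1,J_2]=u[J_1,\emptyset]$ whenever $|J_1|=n_1$. Symmetrically, $\bar u[J_1,J_2]=\bar u[\emptyset,J_2]$ whenever $|J_2|=n_2$.

A pair with both of these cardinalities avoids $P_1$ and $P_2$. By (5) and (8), it satisfies $u[J_1,\emptyset]=\bar u[\emptyset,J_2]$. Since $d<n$, two $n_1$-sets differing by one exchange are disjoint from a common $n_2$-set. All these values therefore equal a single number $\lambda$.

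Now let $|J|<n_1$. By (2) and (4), $u^j[J,\emptyset]=u[J\cup\{j\},\emptyset]$ for every $j$. The constraint $\sum_ju^j=n_1u$ thus yields
$$(n_1-|J|)\,u[J,\emptyset]=\sum_{j\notin J}u[J+j,\emptyset].$$
Downward induction gives $u[J,\emptyset]=\lambda\binom{n-|J|}{n_1-|J|}$. In particular $u=\lambda\binom n{n_1}$, and symmetrically $\bar u=\lambda\binom n{n_2}$.

At level $d+1$, we may also use a pair $C$ with $|J_1|=n_1+1$ and $|J_2|=n_2$. It too avoids $P_1$ and $P_2$, so $\lambda=\bar u[C]=u[C]=0$. □

**Theorem 3.3.** *Every point of $X_{Pd}$ has $u\in U$. Conversely, there is an $\varepsilon_0>0$ such that every $u\in U$ with $u_0=\varepsilon_0$ extends to a point of $X_{Pd}$.*

**Proof.** Take a solution of $X_d$ and a pair $C\in\mathcal F$, and put $\lambda=u_0[C]=\bar u_0[C]$. By (5) and (10), $Q[C]=0$.

The numbers $u_0^j[C]$ are nonnegative, sum to $n_1\lambda$, and equal $\lambda$ for $j\in J_1$. Hence they vanish for $j\notin J_1$. The same argument applies to $(\bar u_0-\bar u_0^j)[C]$ and $J_2$. Thus $y_g[C]=\lambda g(C)$ for every input, and (9a) propagates this identity to every gate. Now (9b) gives $\pi_a[C]\le g_a(C)u_a[C]$, and (9c) gives
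$$\sum_ag_a(C)u_a[C]\ge\tau u_0[C].$$
Multiplying by $\binom n{n_1}$ and applying Lemma 3.2 proves the first assertion.

Conversely, let $\theta\in U$ with $\theta_0=1$, and let $0<\delta\le1$. For each binary vector $z$, with weight $|z|=\sum z_j$, define values $y(z)$ of the continuous variables by
$$\omega_l=\tfrac1L\mathbf 1[z\in P_l],\qquad u_a=\delta\theta_a\mathbf 1[|z|=n_1],\qquad\bar u_a=\delta\theta_a\mathbf 1[|z|=n-n_2],$$
$$y_g=\delta\,\mathbf 1[z\in Z_g]\ \text{ for each gate }g,\qquad\pi_a=\theta_ay_{g_a}.$$
In every copy, let the variable with superscript $j$ equal $z_j$ times the weight of the copy. Define $w_J$ and $v_{Ji}$ by averaging the corresponding monomials over the $2^n$ points $(z,y(z))$. Then
$$\varphi[C]=2^{-n}\sum_{z\in C}\varphi(z,y(z)).\tag{11}$$
All constraints other than (8) and (9) hold at each of these points. It remains to check (8) and (9) after summation over a subcube $C$ of order $d$.

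If $|J_1|=n_1$, then $C$ contains exactly one point of each of the weights $n_1$ and $n-n_2$. The sums of $u_a$ and $\bar u_a$ both equal $\delta\theta_a$, so (8) holds. Otherwise $C$ meets $P_1$ or $P_2$, and the sum of $\omega_1+\omega_2$ is at least $1/L$. Then (8) holds for sufficiently small $\delta$.

If $C\in\mathcal F$, the sum of $y_g$ is $\delta g(C)$. This is immediate for inputs and follows from Lemma 3.1 for gates. The sum of $\pi_a$ is $\delta\theta_ag_a(C)$, so (9) holds because $\theta\in U$. If $C\notin\mathcal F$, the sum of $Q$ is at least $1/L$ by (10), and again (9) holds for sufficiently small $\delta$.

Since $0\le\theta_a\le1$, one value of $\delta$ serves for all $\theta$. The resulting solution of $X_d$ has $u=\varepsilon_0\theta$, where $\varepsilon_0=2^{-n}\binom n{n_1}\delta$. □

One further level removes all of this structure.

**Theorem 3.4.** *Let $\Phi$ be the face of $X_0$ on which all the variables $u_a$ and $\bar u_a$ vanish. Then $X_{P(d+1)}=\operatorname{conv}(X)=\Phi$.*

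**Proof.** Lemma 3.2 gives $\operatorname{conv}(X)\subseteq X_{P(d+1)}\subseteq\Phi$. Let $(x,y)\in\Phi$, and let $\zeta$ be its vector of Step 3 variables. All Step 2 variables vanish on $\Phi$. There the constraints (9) are homogeneous in $(\zeta,Q)$ and bound every entry of $\zeta$ by $Q$.

Suppose that $\omega_l>0$ and that $z$ is a vertex of $P_l$. Form a point with binary part $z$ by giving the $l$th copy the values $(1,z)$, all other copies the value zero, and the Step 3 variables the values $\zeta/Q$. This point belongs to $X$. Express $(\omega_l^j/\omega_l)_j$ as a convex combination of vertices of $P_l$, and combine the corresponding points with total weight $\omega_l$. Summing over $l$ reproduces $y$, using total weight $Q$.

By (7), the remainder $x_j-\sum_l\omega_l^j$ lies in $[0,1-Q]$ for every $j$. It is therefore supplied, with total weight $1-Q$, by points $(z,0)$ with $z$ binary. All such points belong to $X$. □

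## 4. A lower bound on positive semidefinite rank

For a polytope $P$, let $\operatorname{sxc}(P)$ be the least $r\ge1$ such that $P$ is an affine image of an affine section of the cone of positive semidefinite matrices of order $r$. Linear extended formulations correspond to diagonal matrices, so a lower bound on $\operatorname{sxc}(P)$ also bounds their number of inequalities.

The *positive semidefinite rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices with $M_{ij}=\operatorname{tr}(A_iB_j)$. By the factorization theorem [5, 7], any matrix of slacks of valid inequalities at points of $P$ has positive semidefinite rank at most $\operatorname{sxc}(P)+1$.

Below, $\mathbb E$ denotes the uniform average. The first lemma is known: positivity is Grigoriev's theorem [8], its use in this form is due to Lee et al. [13], and the order $\sqrt k$ appears in [6].

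**Lemma 4.1.** *For odd $k\ge3$, there is a function $D$ on $\{-1,1\}^k$ such that $|D|\le\sqrt k$, $\ \mathbb E\,D\cdot((\sum_e\xi_e)^2-1)=-1$, and $\mathbb E\,Dp^2\ge0$ for every polynomial $p$ of degree less than $k/2$.*

**Proof.** Write $\xi_e=1-2z_e$. Grigoriev's theorem states that the linear functional on functions of $z\in\{0,1\}^k$ defined by $\prod_{e\in S}z_e\mapsto\binom{k/2}{|S|}/\binom k{|S|}$ is nonnegative on squares of polynomials of degree less than $k/2$.

Let $c_i=\prod_{j\in\{0,\dots,k\}\setminus\{i\}}(k/2-j)/(i-j)$ be the Lagrange coefficients for evaluation at $k/2$, and put $D=2^kc_{|z|}/\binom k{|z|}$. The monomial indexed by $S$ has average $\binom i{|S|}/\binom k{|S|}$ on the points of weight $i$, so $D$ represents this functional. Interpolating $(k-2i)^2-1$ at $i=k/2$ gives $-1$. Finally,
$$|D|=\frac{k!!}{(k-1)!!\;\big|k-2|z|\big|},\qquad\Big(\frac{k!!}{(k-1)!!}\Big)^2\le\prod_{j=1}^{(k-1)/2}\frac{2j+1}{2j-1}=k.\qquad\square$$

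The next proof follows the plan of [13]: replace one factor by the square of a polynomial of low degree, and then discard its high-degree part on each row. We need a version that loses only a factor polynomial in $k$ and an overlap parameter $\Lambda$ against the number of rows.

**Lemma 4.2.** *Let $k\ge3$ be odd, and let $T_1,\dots,T_f$ be $k$-subsets of a finite set $E$. Put $t=\lceil k^{3/4}\log_2(512fk^4)\rceil$. Suppose that every union $S$ of at most $t$ of these sets satisfies $|S\cap T_i|>k/2$ for at most $\Lambda$ indices $i$. Then the matrix*
$$M(i,\xi)=\Big(\sum_{e\in T_i}\xi_e\Big)^2-1,\qquad\xi\in\{-1,1\}^E,\tag{12}$$
*has positive semidefinite rank at least $f/(4608k^3\Lambda)$.*

**Proof.** The matrix is nonnegative because $k$ is odd. Take a factorization of minimum order $r$. We may assume that $r\le f$. By minimality the sum of the row factors is nonsingular, so after a congruence and a scaling,
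$$\sum_iA_i=\mathrm{Id},\qquad\operatorname{tr}(A_iB(\xi))=M(i,\xi)/f.$$
Thus $\operatorname{tr}B\le k^2$ and $\mathbb E\operatorname{tr}B=k-1$. At least half the indices satisfy $\operatorname{tr}A_i\le2r/f$. Let $\sum'$ denote summation over these indices.

Let $D_i$ be the function of Lemma 4.1 on the coordinates $T_i$, and set $Y(\xi)=\sum_i'D_i(\xi)A_i$. The eigenvalues of $Y$ lie in $[-\sqrt k,\sqrt k]$, and $\mathbb E\operatorname{tr}(YB)\le-1/2$. Put $\eta=1/(4k)$, and let $p_0$ be the probability that $Y$ has an eigenvalue at most $-\eta$. Then $\mathbb E\operatorname{tr}(YB)\ge-\eta k-p_0k^{5/2}$, and hence
$$p_0\ge1/(4k^{5/2}).\tag{13}$$

Let $\psi(\lambda)$ be the Chebyshev polynomial of degree $t$ evaluated at $1-(\lambda+\eta/2)/\sqrt k$. We have $|\psi|\le1$ on $[-\eta/2,\sqrt k]$. The Chebyshev polynomial is at least $\frac12(1+\sqrt{2\gamma})^t$ at $1+\gamma$ for $\gamma\ge0$. For $\lambda\le-\eta$, this gives
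$$\psi(\lambda)^2\ge\tfrac14\big(1+\tfrac12k^{-3/4}\big)^{2t}\ge\tfrac14\,2^{\,tk^{-3/4}}\ge128fk^4.$$
Set $G=\psi(Y)$ and $Z=\mathbb E\operatorname{tr}G^2$. By (13), $Z\ge32fk^{3/2}\ge32rk^{3/2}$. Every eigenvalue $\lambda$ of $Y$ satisfies $(\lambda+\eta/2)\psi(\lambda)^2\le2\sqrt k$, so
$$\mathbb E\operatorname{tr}(YG^2)\le-\frac{\eta Z}2+2r\sqrt k\le-\frac Z{16k}.\tag{14}$$

We now bound the same quantity from below. Norms and inner products are those of Frobenius. Expand $G$ as a multilinear polynomial in $\xi$ with matrix coefficients. Since $\psi$ has degree $t$, the support of each monomial lies in a union of at most $t$ of the sets $T_i$. Let $G_i$ be the sum of the terms containing more than $k/2$ variables of $T_i$. Each term occurs in at most $\Lambda$ of the $G_i$, so Parseval's identity gives $\sum_i\mathbb E\|G_i\|^2\le\Lambda Z$. Put $V_i=A_i^{1/2}G$, $\ W_i=A_i^{1/2}G_i$ and $\vartheta=2r\Lambda/f$. Then
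$${\sum_i}'\,\mathbb E\|V_i\|^2\le Z,\qquad{\sum_i}'\,\mathbb E\|W_i\|^2\le\vartheta Z.$$

Once the variables outside $T_i$ are fixed, the entries of $V_i-W_i$ have degree less than $k/2$. Hence $\mathbb E\,D_i\|V_i-W_i\|^2\ge0$. Using the identity $\|V_i\|^2=\|V_i-W_i\|^2+2\langle V_i,W_i\rangle-\|W_i\|^2$ and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\operatorname{tr}(YG^2)={\sum_i}'\,\mathbb E\,D_i\|V_i\|^2\ge-\sqrt k\,(2\sqrt\vartheta+\vartheta)Z.$$
Comparison with (14) shows that either $\vartheta>1$ or $3\sqrt{k\vartheta}\ge1/(16k)$. In both cases $\vartheta\ge1/(2304k^3)$, which is the required bound. □

## 5. Extension complexity of the intermediate relaxations

We first choose the blocks and check sets so that few of the $K$ factors are lost.

**Lemma 5.1.** *Let $n\ge6$, $2\le d<n$ and $b\ge2$, and put $\nu=n^3K^{1/b}$. The data* (a) *can be chosen, allowing empty blocks, so that the number $\nu_i$ of possible restrictions of a member of $\mathcal G$ to $N_i$ satisfies*
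$$n^{-7}K^{1/b}\le\nu_i\le\nu.\tag{15}$$
*If each window in a nonempty family $\mathcal W$ consists of at most $\kappa$ blocks, there are check sets with $2^h\le2|\mathcal W|\nu^{2\kappa}$. They can be found deterministically in time $|\mathcal W|\nu^{2\kappa}(n+h)^{O(1)}$.*

**Proof.** Put $n_0=n-d$, $n_1=\lceil d/2\rceil$ and $n_2=\lfloor d/2\rfloor$. Split each $n_p$ into $b$ parts $n_{pi}$ equal to $\lfloor n_p/b\rfloor$ or $\lfloor n_p/b\rfloor+1$, and let $|N_i|=n_{0i}+n_{1i}+n_{2i}$. Then $\nu_i$ is the multinomial coefficient with these three parts, and $|\mathcal G|=\prod_i\nu_i$.

Let $\nu^-$ and $\nu^+$ be the multinomial coefficients with parts $\lfloor n_p/b\rfloor$ and $\lfloor n_p/b\rfloor+1$, respectively. All totals here are at most $n$, so raising one part by one multiplies the coefficient by a number in $[1,n]$. Thus $\nu^-\le\nu_i\le\nu^+\le n^3\nu^-$. The upper bound in (15) follows from $(\nu^-)^b\le|\mathcal G|\le K$.

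For a triple $a$ with total $|a|$, let $\Psi(a)=\sum_pa_p\ln(|a|/a_p)$. The standard entropy estimate places its multinomial coefficient between $e^{\Psi(a)}/(|a|+1)^2$ and $e^{\Psi(a)}$. The function $\Psi$ is homogeneous of degree one and nondecreasing in each part, and $\binom nd\binom d{n_1}\ge K/n$. Hence
$$\nu^+\ge(n+1)^{-2}(K/n)^{1/b}\ge n^{-4}K^{1/b},$$
which gives the lower bound.

At most $|\mathcal W|\nu^{2\kappa}$ nonempty differences must be detected in (c), and they can be listed window by window. A random subset of $N$ has odd intersection with each of them with probability $1/2$. The method of conditional expectations therefore finds a check set that detects at least half of those remaining. Repeating this proves the last assertions. □

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let $1\le d<n$, $K=2^d\binom nd$ and $\Delta=\ln K/\ln n$. There is a set $X$ with $n$ binary variables, at most $n^c$ continuous variables and constraints, and integer data of absolute value at most $n^c$, such that $X_{P(d+1)}=\operatorname{conv}(X)$ is a face of $X_0$ and*
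$$\operatorname{sxc}(X_{Pd})\ge K^{\,1-c\Delta^{-1/3}}.$$

**Proof.** If $\Delta$ is below any fixed constant, take $X=\{0,1\}^n$; the bound is trivial for large enough $c$. We may thus assume that $\Delta$ is large. Since $K\le(2n)^d$ gives $\Delta\le2d$, both $d$ and $n$ are then large.

*Blocks and windows.* Choose an odd prime $s$ with $\Delta^{1/3}/2\le s\le\Delta^{1/3}$, and apply Lemma 5.1 with $b=s^2\le n$. Index the blocks by the points of the plane $\mathbb F_s^2$. By a *line* we mean one of its $b$ nonvertical lines. For a line $\ell$, let $N(\ell)$ be the union of its $s$ blocks. The windows are the sets $N(\ell)\cup N(\ell')$. Choose the check sets by Lemma 5.1 with $\kappa=2s$, and choose $\sigma$ to maximize $f=|\mathcal F|$. Then
$$f\ge\frac{n^{-7b}K}{2b^2\nu^{4s}}.\tag{16}$$

*The circuit.* Choose a prime $q$ with $n^{12}\le q\le2n^{12}$. For a pair $C$ and a line $\ell$, let $p_{\ell,C}$ be the polynomial over $\mathbb F_q$, of degree less than $2n$, whose coefficients are the entries of the incidence vectors of $J_1\cap N(\ell)$ and $J_2$. Let $E$ be the set of triples $(\ell,\alpha,\beta)$ with $\ell$ a line and $\alpha,\beta\in\mathbb F_q$. Using graphs of polynomials as in Nisan and Wigderson [15], define
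$$T_C=\{(\ell,\alpha,p_{\ell,C}(\alpha)):\ \ell\text{ a line},\ \alpha\in\mathbb F_q\}\subseteq E.$$
These sets have odd cardinality $k=bq$.

Whether $(\ell,\alpha,\beta)\in T_C$ is decided by a circuit of polynomial size that reads only $J_1\cap N(\ell)$ and $J_2$. Put $I=E\times E$, and let $g_{(e,e')}$ be the conjunction of the tests for $e$ and $e'$. Condition (d) then holds. Take $\tau=(k^2+1)/2$, and construct $X$ as in Section 2. Its size and data are polynomially bounded, and Theorem 3.4 gives the assertion about its convex hull.

*A matrix of slacks.* For $\xi\in\{-1,1\}^E$, put $\theta_0=1$ and $\theta_{(e,e')}=(1+\xi_e\xi_{e'})/2$. Then
$$\sum_{a\in I}g_a(C)\theta_a-\tau=\frac12\Big[\Big(\sum_{e\in T_C}\xi_e\Big)^2-1\Big]\ge0,\tag{17}$$
so $\theta\in U$. By Theorem 3.3, the inequalities defining $U$ are valid for $X_{Pd}$, and each $\varepsilon_0\theta$ extends to a point of $X_{Pd}$. Thus the matrix (12) for the sets $T_C$, $C\in\mathcal F$, is a positive multiple of a matrix of slacks of $X_{Pd}$.

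*The overlap bound.* Let $t$ be as in Lemma 4.2. Since $f\le3^n$ and $k\le nq$, we have $t=O(n^{7/4}q^{3/4})$. As $q^{1/4}\ge n^3$, it follows that $2nt\le q/4$ for large $n$.

Let $S=T_{C_1}\cup\dots\cup T_{C_t}$, with repetitions allowed, and suppose that $C\in\mathcal F$ has $|S\cap T_C|>k/2$. Call a line $\ell$ *matched* if $p_{\ell,C}=p_{\ell,C_i}$ for some $i$. Distinct polynomials agree at fewer than $2n$ arguments, so an unmatched line contributes at most $q/4$ elements to $S\cap T_C$. A matched line contributes $q$. Hence more than $b/3$ lines are matched.

The number of matched lines through a uniformly random point of the plane has mean $\mu>s/3$. Its variance is at most $\mu$, because two distinct lines share at most one point. By Chebyshev's inequality, at most $s^2/\mu<3s$ points lie on no matched line.

Now specify, for each line, either a matching index $i$ or that there is none. This determines $J_2$, and determines $J_1$ outside fewer than $3s$ blocks. The hypothesis of Lemma 4.2 therefore holds with
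$$\Lambda=(t+1)^b\nu^{3s}.\tag{18}$$

Combining that lemma with (16), (18) and the factorization theorem gives
$$\operatorname{sxc}(X_{Pd})\ge K\,\nu^{-7s}\,n^{-O(b)}=K^{1-7/s}\,n^{-O(s^2)}.$$
Since $1/s\le2\Delta^{-1/3}$ and $n^{s^2}=K^{s^2/\Delta}\le K^{\Delta^{-1/3}}$, the theorem follows. □

**Corollary 5.3.** *For the sets of Theorem 5.2, the minimum sizes of linear and of semidefinite extended formulations of $X_{Pd}$ are both $K^{1+o(1)}$ as $d\to\infty$, uniformly in $n>d$. For $d=\lfloor2n/3\rfloor$, both lie between*
$$3^n\exp\!\big(-O(n^{2/3}\log^{1/3}n)\big)\quad\text{and}\quad3^nn^{O(1)}.$$

**Proof.** If $d\le\sqrt n$, then $K\ge(n/d)^d$ gives $\Delta\ge d/2$. Otherwise $K\ge2^d$ gives $\Delta\ge d/(2\log_2d)$. Thus $\Delta\to\infty$. The lower bounds follow from Theorem 5.2, and $X_d$ itself has size $Kn^{O(1)}=K^{1+O(1/\Delta)}$. For $d=\lfloor2n/3\rfloor$, we have $K=\Theta(3^n/\sqrt n)$ and $\Delta=\Theta(n/\log n)$. □

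## 6. The cost of computing an intermediate bound

Theorem 5.2 does not address methods that optimize over $X_{Pd}$ without writing down a formulation, such as constraint generation. For these we give a conditional bound. The *strong exponential time hypothesis* [9] asserts that, for every $\varepsilon>0$, there is a $\kappa$ for which satisfiability of formulas with $V$ variables and at most $\kappa$ literals per clause cannot be decided deterministically in time $O(2^{(1-\varepsilon)V})$. Encoding groups of Boolean variables by patterns over a larger alphabet, as we do below, is a standard device; see [14].

**Theorem 6.1.** *Assume the strong exponential time hypothesis. Fix a rational $\rho\in(0,1)$ and an $\varepsilon\in(0,1)$, and let $d=\lfloor\rho n\rfloor$. No deterministic algorithm decides, in time $K^{1-\varepsilon}$ times a polynomial in the input length, whether a given continuous variable has a positive maximum over $X_{Pd}$. This holds even if $X_{P(d+1)}=\operatorname{conv}(X)$ and the variable vanishes on this set.*

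**Proof.** Suppose that such an algorithm exists. Fix $\kappa$, put $b=\lceil4\kappa/\varepsilon\rceil$, and consider a formula with $V$ variables and clauses of length at most $\kappa$. Let $n\ge6$ be the least integer for which $d\ge2$ and
$$b\,\big\lfloor\log_2(n^{-7}K^{1/b})\big\rfloor\ge V.$$
Since $\log_2K=\gamma n+O(\log n)$ for a constant $\gamma>0$, we have $n=O(V)$ and $K\le2^VV^{O(1)}$.

Choose blocks by Lemma 5.1, and assign at most $\log_2\nu_i$ variables of the formula to block $i$. Given $C\in\mathcal G$, read their truth values from the low-order bits of the lexicographic rank of the restriction of $C$ to $N_i$. This rank is computable in polynomial time by summing multinomial coefficients. Every truth assignment arises from some $C\in\mathcal G$.

Take all unions of $\kappa$ blocks as windows, and find check sets by Lemma 5.1. Let $I$ index the clauses, let $g_a(C)=1$ exactly when clause $a$ is violated, and put $\tau=1$. Each clause is evaluated by a circuit that reads only one window, so (d) holds.

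For a given $\sigma$, the cone $U$ contains a vector with $u_0>0$ exactly when every $C\in\mathcal F$ violates some clause. Necessity is immediate, and for sufficiency take $u_a=u_0$ for all $a$. The families $\mathcal F$ partition $\mathcal G$ as $\sigma$ varies. By Theorem 3.3, the formula is therefore unsatisfiable exactly when $u_0$ has a positive maximum over $X_{Pd}$ for every $\sigma$. Theorem 3.4 shows that these instances have the additional properties stated.

There are at most $K^{2\kappa/b}n^{O(1)}\le K^{\varepsilon/2}n^{O(1)}$ choices of $\sigma$, and the check sets are found within the same bound. Each instance is then built in polynomial time. The total time is $2^{(1-\varepsilon/2)V}V^{O(1)}$ for every fixed $\kappa$, contrary to the hypothesis. □

The mixed-integer program itself is solved by $2^n$ linear programs of the original size. Hence, under the hypothesis and for fixed $\rho\in[0.23,1)$, computing the relaxation bound is exponentially harder in the worst case than finding the optimum.

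## 7. Concluding remarks and extensions

The count $2^d\binom nd$ in [19] has the best possible exponent at every unbounded level below $n$. Our estimate gives nothing for bounded $d$, and we do not know whether the loss $K^{c\Delta^{-1/3}}$ can be reduced to a polynomial in $n$. We have also made no attempt to reduce the large degree of the polynomial that bounds the size of $X$. We close with two consequences of the same proofs.

*Extension 1: One set for all intermediate levels*

For each $n$, a single set of polynomial size satisfies the bound (1) simultaneously for $d=1,\dots,n-1$, and has a convex hull that is a face of $X_0$.

To obtain it, carry out the construction for every $d$, with common binary variables and separate continuous variables. Replace the separate systems (7) by one system whose sums run over the Step 1 copies of all the constructions. The first assertion of Theorem 3.3 is unaffected, and the second holds with the continuous variables of the other constructions set to zero. Hence each lower bound persists. By Lemma 3.2, all Step 2 variables vanish on $\operatorname{conv}(X)$. The decomposition in Theorem 3.4 applies to the resulting face, with each point in it using the continuous variables of at most one construction.

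*Extension 2: The polytope defined by the factors alone*

Let $\Pi_{n,d}$ be the polytope in the variables $w_J$, $1\le|J|\le d$, defined by the $K$ linearized inequalities $F_C\ge0$ of order $d$. This is the standard relaxation for unconstrained zero–one polynomial optimization, with all its product variables retained. For $1\le d<n$, it also satisfies
$$K^{\,1-c\Delta^{-1/3}}\le\operatorname{sxc}(\Pi_{n,d})\le K.$$

Only the lower bound for large $\Delta$ needs proof. Take $\theta$ as in (17), and let $\mu_\xi(z)$ be the slack of (9c) at the point $(z,y(z))$ from the proof of Theorem 3.3. The sum of $\mu_\xi$ over any subcube of order $d$ is nonnegative, and over $C\in\mathcal F$ it equals $\delta M(C,\xi)/2$. Its total over the cube is positive for small $\delta$, since the total of $Q$ is at least one. Dividing the moments of $\mu_\xi$ by this total gives a point of $\Pi_{n,d}$. The slacks of the factors in $\mathcal F$ at these points form the matrix $M$, up to positive column scalings. Such scalings preserve positive semidefinite rank, so the estimate in Theorem 5.2 applies.
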